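# $\ell_p$-Low Rank Approximation with Exponent $k^2/\varepsilon^2$, and a Matching Lower Bound for $p\le 1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an $n\times d$ matrix $A$ with $n\ge d$, entrywise $\ell_p$-low rank approximation asks for a matrix $L$ of rank at most $k$ minimizing $\sum_{i,j}|A_{i,j}-L_{i,j}|^p$. For $0<p<2$, Ban, Bhattiprolu, Bringmann, Kolev, Lee and Woodruff gave a randomized $(1+\varepsilon)$-approximation in time $n^{\mathrm{poly}(k/\varepsilon)}$. For $1\le p<2$, Mahankali and Woodruff reduced the time to $2^{\mathrm{poly}(k/\varepsilon)}+\mathrm{poly}(n)$, but their output has rank $3k$. We study which polynomial belongs in the exponent, and prove two results.

1. There is a deterministic $(1+\varepsilon)$-approximation with output rank at most $k$. Its running time is $2^{\tilde O(k^2/\varepsilon^2)}+\mathrm{poly}(n)$ for $0<p\le1$, and $2^{\tilde O(k^2/\varepsilon)}+\mathrm{poly}(n)$ for $1<p<2$. Here $\tilde O$ hides a factor $\log^4(2k/\varepsilon)$.

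2. For $0<p\le 1$, the exponent $k^2/\varepsilon^2$ is optimal up to logarithmic factors under the randomized Exponential Time Hypothesis. This holds for each fixed $k\ge3$, and also when $k$ is a small power of $1/\varepsilon$. Hence neither of the two squares can be lowered while keeping the other.

## 1 Introduction

A matrix of rank $k$ is cheap to store and to multiply by, so one often replaces a data matrix $A$ by a nearby matrix $L$ of that rank. If distance is the sum of squared errors, the singular value decomposition finds the best $L$. We consider the error $\|A-L\|_p^p=\sum_{i,j}|A_{i,j}-L_{i,j}|^p$ with $0<p<2$, which is less sensitive to outliers. For $p=1$, exact minimization is NP-hard already at rank one [GV18].

*Approximation schemes.* Song, Woodruff and Zhong [SWZ17] gave a polynomial time $\mathrm{poly}(k\log n)$-approximation for $1\le p<2$. The main theorem of Ban et al. [BBB+19] is a $(1+\varepsilon)$-approximation for all $0<p<2$ in time $n^{\mathrm{poly}(k/\varepsilon)}$. For $1\le p<2$, Mahankali and Woodruff [MW21] obtained time $2^{\mathrm{poly}(k/\varepsilon)}+\mathrm{poly}(n)$, at the price of either output rank $3k$ or an additive error proportional to $\|A\|_p$. Outside this range, approximation schemes are known for $p=0$ over the reals [CFG+24] and for even $p>2$ [ABH26].

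*Lower bounds.* For $1<p<2$, Ban et al. showed that time $2^{k^{\Omega(1)}}$ is necessary under the Small Set Expansion Hypothesis and the Exponential Time Hypothesis (ETH). For $p=1$, the dependence on $\varepsilon$ recorded in [MW21] is $2^{\Omega(1/\varepsilon)}$ under ETH.

These results leave a polynomial gap in the exponent, even if extra rank is allowed. *What is the right exponent, as a function of $k$ and $\varepsilon$, for a $(1+\varepsilon)$-approximation of rank $k$?*

### 1.1 Our Results

#### 1.1.1 Algorithms

We use the input convention of [BBB+19], and we also count operations at unit cost. Bit complexity is discussed at the end of Section 3.

**Definition 1 (Entrywise $\ell_p$-Rank-$k$ Approximation).** The input is an integer $k\ge 1$ and an $n\times d$ integer matrix $A$, with $n\ge d$ and entries of magnitude $\mathrm{poly}(n)$. Let $\mathrm{cost}(L)=\|A-L\|_p^p$, and let $\mathrm{OPT}$ be the least cost of a real matrix of rank at most $k$. A $(1+\varepsilon)$-approximation is a pair $U\in\mathbb R^{n\times k}$, $V\in\mathbb R^{k\times d}$ with $\mathrm{cost}(UV)\le(1+\varepsilon)\mathrm{OPT}$.

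Throughout, $\theta=2$ if $0<p\le1$, and $\theta=1$ if $1<p<2$.

**Theorem 1 (Algorithm for $0<p<2$).** *Fix $p\in(0,2)$. For all $k\ge1$ and $\varepsilon\in(0,1)$, a $(1+\varepsilon)$-approximation can be computed deterministically in time*
$$2^{O\left(k^2\varepsilon^{-\theta}\log^4(2k/\varepsilon)\right)}+\mathrm{poly}(n).$$
*A randomized version succeeds with probability $0.99$ in time $2^{O(k^2\varepsilon^{-\theta}\log^4(2k/\varepsilon))}\cdot nd\log^{O(1)}n$.*

For constant $\varepsilon$, this is polynomial time for all ranks up to $\sqrt{\log n}/(\log\log n)^2$.

#### 1.1.2 Hardness

Randomized ETH states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $s$ variables in time $2^{cs}$.

**Theorem 2 (Hardness for $0<p\le1$).** *Fix a rational $p\in(0,1]$ and assume randomized ETH. There is a constant $C$ such that no randomized algorithm computes a $(1+\varepsilon)$-approximation in time*
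$$2^{k^2\varepsilon^{-2}/\log^C(k/\varepsilon)}\cdot\mathrm{poly}(n).$$
*This holds even if $n\le\mathrm{poly}(1/\varepsilon)$ and the rank is prescribed, either as any constant $k\ge3$, or as $k=\lceil\varepsilon^{-\alpha}\rceil$ for any fixed rational $\alpha\in(0,1/12]$.*

In particular, for every $\gamma>0$ and every function $f$, the running times $2^{O(k^{2-\gamma}/\varepsilon^2)}\mathrm{poly}(n)$ and $n^{f(k)/\varepsilon^{2-\gamma}}$ are impossible. The two theorems also separate $p=1$ from every fixed $p\in(1,2)$. At fixed rank $k\ge3$, the exponent is $\tilde\Theta(1/\varepsilon^2)$ in the first case and $\tilde O(1/\varepsilon)$ in the second.

We do not prove optimality for $1<p<2$, nor when $k$ is large compared with $1/\varepsilon$.

#### Related Work

Guessing a short description of one factor and solving for the other is the approach of [BBB+19]. Guessing the labels of a sample goes back to algorithms for dense constraint satisfaction problems (CSPs) and free games [AKK99, AIM14]. Dense CSP methods were applied to low rank approximation in [CFG+24, ABH26]. Anderson, Bakshi and Hopkins [ABH26] also search near a warm start, using a net of $k\times k$ matrices.

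The sample sizes $\tilde O(k/\varepsilon^2)$ and $\tilde O(k/\varepsilon)$ come from active regression [CD21, PPP21, MMWY22]. Woodruff and Yasuda [WY24] established them for multiple regression with $p\ge1$. Our Theorem 4 is a variant of these results that allows box constraints and $p<1$. We include its proof, but the sample sizes are not new.

Golowich [Gol26] studies the fine-grained dependence on $\varepsilon$ for free games, whose payoffs are arbitrary. Our reduction must instead work with one loss function applied to inner products. It uses a random embedding of $\ell_2$ into $\ell_1$, a type of step that also appears in hardness proofs for matrix norms [BGG+19], and the routing scheme of [VB81].

### 1.2 Our Techniques

#### 1.2.1 Algorithms

We show that a near-optimal solution can be recovered from $\tilde O(k/\varepsilon^\theta)$ weighted and labeled rows, each described by $\tilde O(k)$ bits. The algorithm tries all such descriptions. The difficulty is that a row index appears to need $\log n$ bits, and so does each coordinate of a label.

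To shorten the labels, we improve a current solution $B=PM_0Q^\top$. We look for a matrix $[P\ X](M+D)[Q\ Y]^\top$, where $M$ is $M_0$ padded with zeros to size $2k\times2k$. The rank constraint now concerns only $M+D$. We may therefore truncate and round $X$ and $Y$ freely, and the resulting error depends on $D$ but not on the possibly huge matrix $M$. This leaves $2^{\tilde O(k)}$ labels.

To shorten the indices, we take the rows from a pairwise independent pool of size $2^{\tilde O(k)}$. A position in the pool costs no more bits than a label, and there are few enough pools to try them all. Lewis weights of the unknown factor appear only in the analysis, where they show that the pool contains a good description.

#### 1.2.2 Hardness

The reduction stores about $km$ Boolean variables in an $m\times k$ factor $X$. A small anchor block fixes the basis. Further entries confine each row of $X$ to a cube and impose linear relaxations of clauses.

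In the main block the loss is exactly linear on $[-1,1]$, with random slopes. This block rewards the Euclidean length of averages of paired entries of $X$. The reward is largest when paired entries are equal and Boolean. Entries of the product must be scaled by about $1/\sqrt k$ to stay in $[-1,1]$, which makes the relative reward about $\sqrt{k/m}$. Taking $\varepsilon\approx\sqrt{k/m}$ gives $km\approx k^2/\varepsilon^2$ variables.

**Paper Outline.** Section 2 collects the tools. Section 3 proves Theorem 1, and Section 4 proves Theorem 2.

## 2 Preliminaries

Hidden constants may depend on $p$. We write $|v|$ for the Euclidean norm, and $\lambda(h)$ for the integral of a function $h$ against a measure $\lambda$. Put $b=\lceil\log_2(2k/\varepsilon)\rceil\ge2$. A quantity is *moderate* if it is at most $2^{O(b)}$. The letter $\kappa$ denotes a bound of the form $(2k)^{O(1)}$, which may grow from line to line.

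For real $u,v$ we have $|u+v|^p\le2|u|^p+2|v|^p$ and
$$\big||u+v|^p-|u|^p\big|\le\begin{cases}|v|^p,&p\le1,\\ 2|v|(|u|+|v|)^{p-1},&p>1.\end{cases}\tag{1}$$
Let $\varepsilon_0=\varepsilon^{1/\min(p,1)}$. By (1) and Hölder's inequality, on any measure space,
$$\|f\|_p=O(1),\quad \|g\|_p=O(\varepsilon_0)\quad\Longrightarrow\quad\|f+g\|_p^p=\|f\|_p^p\pm O(\varepsilon).\tag{2}$$

**Fact 1 ([Lew78]; [SZ01] for $p<1$).** *Let $E\subseteq\mathbb R^n$ be a subspace of dimension $r\ge1$, and let $\Omega$ be the set of coordinates on which $E$ is not identically zero. There is a probability measure $\lambda$ with support $\Omega$ such that the isometry $g\mapsto(\lambda_i^{-1/p}g_i)_{i\in\Omega}$ into $L_p(\lambda)$ maps $E$ onto $\{i\mapsto\langle z_i,w\rangle:w\in\mathbb R^r\}$, where $|z_i|^2=r$ and $\sum_i\lambda_iz_iz_i^\top=I$.*

We say that the image is in *Lewis position*. Its elements satisfy $\|g\|_\infty^2\le r\|g\|_2^2\le r\|g\|_\infty^{2-p}\|g\|_p^p$. Hence
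$$\|g\|_\infty^p\le r\|g\|_p^p,\qquad\|g\|_p\le\|g\|_2\le r^{1/p-1/2}\|g\|_p.\tag{3}$$

A matrix $P$ with at most $2k$ columns is *well-conditioned* if $|w|/\kappa\le\|Pw\|_p\le\kappa|w|$ for all $w$. Such a matrix satisfies $\sum_i|P_{i,:}|^p\le\kappa$.

**Fact 2 (the iteration of [CP15]).** *A well-conditioned basis of a given $k$-dimensional subspace of $\mathbb R^n$ can be computed deterministically in time $n\cdot\mathrm{poly}(k,\log n)$.*

*Proof.* Let $a_i$ be the nonzero rows of any basis matrix. The vector $k\lambda$ is a fixed point of
$$w\mapsto\Big(\big(a_i^\top(\textstyle\sum_lw_l^{1-2/p}a_la_l^\top)^{-1}a_i\big)^{p/2}\Big)_i.$$
This map is monotone and homogeneous of degree $1-p/2$, so it contracts the metric $\max_i|\log(w_i/w_i')|$. By (3), the image of the all-ones vector is within a factor $n^{O(1)}$ of $k\lambda$. After $O(\log\log n)$ iterations we are within a factor $2$. Now orthonormalize the basis with respect to the weights $w_i^{1-2/p}$ and apply (3). ∎

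**Fact 3 ([DRVW06]).** *Every matrix with at least $k$ columns has $k$ columns such that orthogonal projection onto their span has Frobenius error at most $\sqrt{k+1}$ times that of the best rank-$k$ approximation.*

We use symmetrization and contraction as in [LT91], together with the following standard estimates. Here $\sigma_t$ are independent uniform signs.

**Fact 4.**

(i) *(Dudley's bound with concentration [LT91].) Let $\Phi\subseteq\mathbb R^m$ lie in the ball of radius $R$ about $0$ and have covering numbers $N(u)$, both in the root-mean-square norm. For $s\ge1$, the $L_s$ norm of $\sup_{\phi\in\Phi}|\frac1m\sum_t\sigma_t\phi_t|$ is*
$$O\Big(R\sqrt{s/m}+m^{-1/2}\int_{R/\sqrt m}^R\sqrt{\log N(u)}\,du\Big).$$

(ii) *(Dual Sudakov inequality [LT91].) For any norm on $\mathbb R^r$, the Euclidean unit ball is covered by $\exp(O((\mathbb E\|\gamma\|/t)^2))$ balls of radius $t$ in that norm, where $\gamma$ is a standard Gaussian vector.*

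(iii) *(Rosenthal's inequality [Ros70].) For $q\ge2$ and independent copies $Z_t$ of $Z$,*
$$\mathbb E\Big|\tfrac1m\textstyle\sum_{t\le m}Z_t-\mathbb EZ\Big|^q\le C_q\big(m^{-q/2}(\mathbb EZ^2)^{q/2}+m^{1-q}\mathbb E|Z|^q\big).$$

(iv) *(Berry–Esseen in $L_1$ [Gol10].) For $z\in[-1,1]^m$, $\ \mathbb E|\sum_t\sigma_tz_t|=\sqrt{2/\pi}\,|z|\pm O(1)$.*

## 3 $\ell_p$-Approximation Algorithms

Theorem 1 will follow by repeating one improvement step.

**Theorem 3.** *Given $A$ and a factored matrix $B$ of rank at most $k$, Algorithm 1 returns a factored matrix $L$ of rank at most $k$ with $\mathrm{cost}(L)\le\mathrm{OPT}+O(\varepsilon)\,\mathrm{cost}(B)$. Its running time is $2^{O(k^2b^4/\varepsilon^\theta)}\mathrm{poly}(n)$.*

Subsection 3.1 reduces this step to a labeling problem. Subsection 3.2 states a sampling theorem, which Subsection 3.3 uses to analyze the algorithm. The sampling theorem is proved in Subsection 3.4.

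### 3.1 Setup: Bounded Labels

We may assume $\mathrm{cost}(B)>0$. Scale so that $\mathrm{cost}(B)=1$, and let $R=A-B$. Compute well-conditioned bases $P\in\mathbb R^{n\times k}$ and $Q\in\mathbb R^{d\times k}$ of subspaces containing the column space and the row space of $B$. Write $B=PM_0Q^\top$, and let $M=\left(\begin{smallmatrix}M_0&0\\0&0\end{smallmatrix}\right)\in\mathbb R^{2k\times2k}$. Call $D\in\mathbb R^{2k\times 2k}$ *admissible* if $\mathrm{rank}(M+D)\le k$.

Choose positive probability vectors $\mu$ on $[n]$ and $\nu$ on $[d]$ with
$$\|R_{i,:}\|_p^p+|P_{i,:}|^p\le\kappa\mu_i,\qquad\|R_{:,j}\|_p^p+|Q_{j,:}|^p\le\kappa\nu_j.\tag{4}$$
This is possible because the left sides sum to at most $\kappa$. We can make each $\mu_i$ a multiple of $1/n'$, where $n'$ is the least power of two with $n'\ge2n$. To do so, halve the probabilities, round them up, and distribute the remaining mass. From now on $\mathbb E_i$ and $\mathbb E_j$ refer to $\mu$ and $\nu$.

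Put $\bar R_{ij}=(\mu_i\nu_j)^{-1/p}R_{i,j}$, so that $\mathbb E_{i,j}|\bar R_{ij}|^p=1$. For $x,y\in\mathbb R^k$ define
$$u_i(x)=(\mu_i^{-1/p}P_{i,:},\,x),\qquad v_j(y)=(\nu_j^{-1/p}Q_{j,:},\,y),\qquad c^D_{ij}(x,y)=|\bar R_{ij}-u_i(x)^\top Dv_j(y)|^p.$$
Given *labels* $x_1,\dots,x_n,y_1,\dots,y_d\in\mathbb R^k$, let $X$ and $Y$ have rows $\mu_i^{1/p}x_i$ and $\nu_j^{1/p}y_j$. Set
$$L(D,x,y)=[P\ X](M+D)[Q\ Y]^\top=B+[P\ X]\,D\,[Q\ Y]^\top.$$
This matrix has cost $\mathbb E_{i,j}c^D_{ij}(x_i,y_j)$. If $D$ is admissible, it has rank at most $k$ for every choice of labels.

**Lemma 1.** *There are moderate integers $K$ and $1/\eta$, and a list $\mathcal D$ of admissible matrices computable in time $2^{O(k^2b)}$, with the following property. Let $\Gamma=\eta\mathbb Z^k\cap[-K,K]^k$. Some $D\in\mathcal D$ with $\|D\|_F\le\kappa$ and some labels $x_i^*,y_j^*\in\Gamma$ satisfy*
$$\mathrm{cost}(L(D,x^*,y^*))\le\mathrm{OPT}+O(\varepsilon).$$
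*For this $D$, rounding $x,y\in[-K,K]^k$ to their nearest points in $\Gamma$ changes $u_i(x)^\top Dv_j(y)$ by at most $\varepsilon_0$.*

*Proof.* Let $L^*$ be optimal. Then $\|L^*-B\|_p^p\le4$. By Fact 1 and (3), the span of the columns of $P$ and $L^*$ carries a Euclidean norm within a factor $\kappa$ of $\|\cdot\|_p$. Let $X$ be an orthonormal basis, for this norm, of the orthogonal complement of the span of $P$. Then $Z=[P\ X]$ is well-conditioned. Construct $Z'=[Q\ Y]$ from the rows in the same way.

Write $L^*-B=ZD^*Z'^\top$. For each row $w$ of $D^*$,
$$4\ge\sum_j\|ZD^*Z'^{\top}_{j,:}\|_p^p\ge\kappa^{-1}\sum_j|\langle w,Z'_{j,:}\rangle|^p\ge\kappa^{-2}|w|^p.$$
Thus $\|D^*\|_F\le\kappa$. Since $Z$ and $Z'$ have independent columns, the coefficient matrix of $L^*$ in these bases has rank at most $k$. Pad $X$ and $Y$ with zeros to $k$ columns each, and pad $D^*$ accordingly. Then $D^*$ is admissible.

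Next, set to zero every row of $X$ with $|X_{i,:}|^p>K^p\mu_i$. These rows have total $\mu$-measure at most $\kappa/K^p$. By (4), the new cost of such a row is at most
$$2\|R_{i,:}\|_p^p+2|P_{i,:}|^p\|D^*\|_F^p\sum_j|Z'_{j,:}|^p\le\kappa\mu_i.$$
Other rows keep their cost. Then treat $Y$ in the same way. The total cost rises by at most $\kappa/K^p$, which is at most $\varepsilon$ for a moderate $K$. All labels now lie in $[-K,K]^k$.

To build $\mathcal D$, enumerate the matrices $D'$ with entries in $\eta\mathbb Z\cap[-\kappa,\kappa]$. For each, find the best projection $N$ of $M+D'$ onto the span of $k$ of its columns, and add $N-M$ to the list. If $D'$ is nearest to $D^*$, then $M+D'$ is within $2k\eta$ of the rank-$k$ matrix $M+D^*$. By Fact 3, the resulting $D$ satisfies $\|D-D^*\|_F\le\kappa\eta$.

Replacing $D^*$ by $D$ and rounding the labels changes each value $u_i^\top Dv_j$ by at most $\kappa K^2\eta$. Choose $\eta$ so that this is at most $\varepsilon_0$, and apply (2) on $\mu\times\nu$. ∎

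Note that $|\Gamma|=2^{O(kb)}$.

### 3.2 A Sampling Theorem

For a function $f$, let $\xi_f=p\,\mathrm{sgn}(f)|f|^{p-1}$ if $p>1$, and let $\xi_f=0$ if $p\le1$.

**Theorem 4.** *Let $E$ be in Lewis position on $(\Omega,\lambda)$, with dimension $r\le2k$. Let $|\Omega|$ and $H$ be moderate, and let $f_1,\dots,f_d:\Omega\to\mathbb R$ satisfy $\mathbb E_j\lambda(|f_j|^p)=O(1)$. Let $\hat\lambda$ be the empirical measure of $m=\lceil Ckb^3/\varepsilon^\theta\rceil$ independent samples from $\lambda$, where $C$ is a large constant. With probability at least $1/2$, both of the following hold.*

(a) *$\mathbb E_j\hat\lambda(|f_j|^p)=O(1)$, and $\frac12\lambda(|g|^p)\le\hat\lambda(|g|^p)\le2\lambda(|g|^p)$ for all $g\in E$.*

(b) *For all $g_1,\dots,g_d\in E$ with $\lambda(|g_j|^p)\le H$ and $\lambda(\xi_{f_j}g_j)\ge0$,*
$$\mathbb E_j\hat\lambda(|f_j+g_j|^p-|f_j|^p)\le O(\varepsilon)\quad\Longrightarrow\quad\mathbb E_j\lambda(|f_j+g_j|^p-|f_j|^p)\le O(\varepsilon).$$

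### 3.3 The Algorithm

A *pool* is a sequence of $T$ pairwise independent row indices, each distributed as $\mu$. We generate it by evaluating a random affine function, the *seed*, at $T$ points of the smallest field of characteristic two with at least $\max(n',T)$ elements. There are $O(n^2T^2)$ seeds. The value $T=2^{O(kb)}$ and a moderate integer $W$ are fixed in the analysis below.

> **Algorithm 1: Improving a rank-$k$ solution**
>
> **Input:** $A$, $k$, $\varepsilon$, and a factored matrix $B$ of rank at most $k$.
>
> 1. Compute $P,Q,M,\mu,\nu$ and $\mathcal D$ as in Subsection 3.1.
> 2. **Guess** $D\in\mathcal D$, a seed, and $m$ triples $(i_t,\tilde x_t,w_t)$, where $i_t$ is in the pool, $\tilde x_t\in\Gamma$, and $w_t\in[W]$.
> 3. For each column $j$, choose $\hat y_j\in\Gamma$ minimizing $\sum_tw_t\,c^D_{i_tj}(\tilde x_t,y)$.
> 4. For each row $i$, choose $\hat x_i\in\Gamma$ minimizing $\mathbb E_jc^D_{ij}(x,\hat y_j)$.
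> 5. **Return** the cheapest matrix $L(D,\hat x,\hat y)$ over all guesses.

For the analysis, fix $D,x^*,y^*$ from Lemma 1. Let $F_j(y)=\mathbb E_ic^D_{ij}(x_i^*,y)$. For a sequence $J$ of rows, let $F_j^J(y)$ be the corresponding average over $J$.

**Lemma 2.** *There is $T=2^{O(kb)}$ such that, for at least half of the seeds, some sequence $J$ of pool entries has moderate length and satisfies $\mathbb E_jF_j^J(y_j^*)=O(1)$ and*
$$\mathbb E_j\max_{y\in\Gamma}\big|\big(F_j^J(y)-F_j^J(y_j^*)\big)-\big(F_j(y)-F_j(y_j^*)\big)\big|=O(\varepsilon).\tag{5}$$

*Proof.* Let $\Delta_{ij}(y)=c^D_{ij}(x_i^*,y)-c^D_{ij}(x_i^*,y_j^*)$. All values $|u_i^\top Dv_j|$ are at most $\kappa K^2$. By (1) and $2p-2\le p$, the quantity $\max_y\Delta_{ij}(y)^2$ is at most a moderate multiple of $1+|\bar R_{ij}|^p$. So its expectation has a moderate upper bound $V$.

By pairwise independence, the pool average of $\Delta_{ij}(y)$ has variance at most $\mathbb E_i\Delta_{ij}(y)^2/T$. Summing over $y$ shows that the left side of (5), computed for the whole pool, has expectation at most $\sqrt{|\Gamma|V/T}$. Take $T=\lceil|\Gamma|V/\varepsilon^2\rceil$.

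Now let $J$ consist of independent uniform draws from the pool. By symmetrization and the subgaussian maximal inequality, this adds expected error $O(\sqrt{V\log(2|\Gamma|)/|J|})$. The error is $O(\varepsilon)$ for a moderate $|J|$. Finally, $\mathbb E_jF_j^J(y_j^*)$ has expectation at most $\mathrm{OPT}+O(\varepsilon)=O(1)$. Markov's inequality gives both claims with probability at least $1/2$ over the seed and $J$. ∎

*Proof of Theorem 3.* Fix a seed and a sequence $J$ from Lemma 2. Repeated rows of $J$ count as separate coordinates. Let $y_j^\circ$ minimize $F_j^J$ over $[-K,K]^k$. We claim that some guess of the triples gives
$$\mathbb E_j\big(F_j^J(\hat y_j)-F_j^J(y_j^\circ)\big)\le O(\varepsilon).\tag{6}$$

Consider the space $\{(u_i(x_i^*)^\top w)_{i\in J}:w\in\mathbb R^{2k}\}$. If it is zero, each $F_j^J$ is constant and (6) is trivial. Otherwise Fact 1 gives $\Omega\subseteq J$, a measure $\lambda$, and a space $E$ in Lewis position. For $i\in\Omega$ define
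$$f_j(i)=\frac{\bar R_{ij}-u_i(x_i^*)^\top Dv_j(y_j^\circ)}{(|J|\lambda_i)^{1/p}},\qquad g_j^y(i)=\frac{u_i(x_i^*)^\top D\,(v_j(y_j^\circ)-v_j(y))}{(|J|\lambda_i)^{1/p}}.$$
Then $g_j^y\in E$. Coordinates outside $\Omega$ have cost independent of $y$, so
$$F_j^J(y)-F_j^J(y_j^\circ)=\lambda(|f_j+g_j^y|^p-|f_j|^p).$$
We have $\lambda(|f_j|^p)\le F_j^J(y_j^*)$, and $\lambda(|g_j^y|^p)$ is moderate for $y\in\Gamma$. If $p>1$, first-order optimality of $y_j^\circ$ on the cube gives $\lambda(\xi_{f_j}g_j^y)\ge0$. Thus Theorem 4 applies.

With probability at least $3/4$, all $m$ sampled coordinates have $\lambda_{i_t}\ge1/(4m|J|)$. Fix a sample for which this holds together with (a) and (b). Put $W=\lceil4m|J|/\varepsilon\rceil$, and consider the guess
$$\tilde x_t=x^*_{i_t},\qquad w_t=\lceil1/(\varepsilon\lambda_{i_t})\rceil\le W.$$
After multiplication by $\varepsilon/(m|J|)$, the objective in Step 3 lies between $\hat\lambda(|f_j+g_j^y|^p)$ and $1+\varepsilon$ times that value.

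Let $y_j'\in\Gamma$ be nearest to $y_j^\circ$. By Lemma 1 and (a), $g_j^{y_j'}$ has norm $O(\varepsilon_0)$ in $L_p(\hat\lambda)$. Hence, by (2),
$$\mathbb E_j\hat\lambda(|f_j+g_j^{\hat y_j}|^p)\le(1+\varepsilon)\,\mathbb E_j\hat\lambda(|f_j+g_j^{y_j'}|^p)\le\mathbb E_j\hat\lambda(|f_j|^p)+O(\varepsilon).$$
Part (b) now gives (6). Using Step 4, then (5), and then (6) with $F_j^J(y_j^\circ)\le F_j^J(y_j^*)$, we obtain
$$\begin{aligned}\mathrm{cost}(L(D,\hat x,\hat y))\le\mathbb E_jF_j(\hat y_j)&\le\mathbb E_jF_j(y_j^*)+\mathbb E_j\big(F_j^J(\hat y_j)-F_j^J(y_j^*)\big)+O(\varepsilon)\\&\le\mathrm{OPT}+O(\varepsilon).\end{aligned}$$

For each seed there are $|\mathcal D|(T|\Gamma|W)^m=2^{O(kbm)}=2^{O(k^2b^4/\varepsilon^\theta)}$ guesses. Each takes time $2^{O(kb)}nd$. A rank factorization of $M+D$ gives the factors of the output. ∎

### 3.4 Proof of the Sampling Theorem

Let $\mathcal B=\{g\in E:\lambda(|g|^p)\le1\}$ and $\delta=\sqrt{rb/m}\,\log(2m)$. By taking $C$ large, we make $\delta$ at most any desired constant multiple of $\varepsilon^{\theta/2}$. We split the change in loss into the linear term $\xi_fg$ and the remainder
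$$\phi_{f,g}=|f+g|^p-|f|^p-\xi_fg.$$
For $\rho>0$ put
$$\Psi(f,\rho)=\rho^{-1}\sup\{|(\hat\lambda-\lambda)(\phi_{f,g})|:g\in E,\ \lambda(|g|^p)\le\rho\}.$$

**Lemma 3.** *For every $f$ and $\rho$, $\ (\mathbb E\,\Psi(f,\rho)^b)^{1/b}=O(\delta)$.*

*Proof.* By homogeneity we may take $\rho=1$. We begin with an entropy bound of the kind used in [BLM89, SZ01].

A subset of $\mathcal B$ with sup-norm diameter at most $t$ has $L_2(\lambda)$ diameter at most $2t^{1-p/2}$. Also $\mathbb E\max_i|\langle z_i,\gamma\rangle|=O(\sqrt{rb})$. By Fact 4(ii), the subset splits into $\exp(O(rb/t^p))$ pieces of sup-norm diameter at most $t/2$. By (3) we may start at $t=2r^{1/p}$. Summing a geometric series shows that, for every $t>0$, the set $\mathcal B$ splits into $\exp(O(rb/t^p))$ pieces of diameter at most $t$.

If $p\le1$, then $|\phi_{f,g}-\phi_{f,g'}|\le|g-g'|^p$. If $p>1$, the derivative of $\phi_{f,g}$ in $g$ is $\xi_{f+g}-\xi_f$, which has magnitude at most $4|g|^{p-1}$. In that case $|\phi_{f,g}-\phi_{f,g'}|\le4|g-g'|(|g|+|g'|)^{p-1}$. In both cases,
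$$(\phi_{f,g}-\phi_{f,g'})^2\le16\,\|g-g'\|_\infty^p\,(|g|+|g'|)^p.$$

Condition on the sample, and let $\Lambda=1+\sup_{g\in\mathcal B}\hat\lambda(|g|^p)$. In $L_2(\hat\lambda)$, the class $\{\phi_{f,g}:g\in\mathcal B\}$ has radius $O(\sqrt{r\Lambda})$ and satisfies $\log N(u)=O(\Lambda rb/u^2)$. Symmetrization and Fact 4(i) give
$$(\mathbb E\,\Psi(f,1)^b)^{1/b}\le O(\delta)\,(\mathbb E\Lambda^b)^{1/(2b)}.\tag{7}$$
Since $\phi_{0,g}=|g|^p$, we have $\Lambda\le2+\Psi(0,1)$. So the finite number $a=(\mathbb E\Lambda^b)^{1/b}$ satisfies $a\le2+O(\delta)\sqrt a$. Hence $a=O(1)$, and (7) proves the lemma. ∎

**Lemma 4.** *Let $p>1$ and $q=p/(p-1)$. For every function $\xi$, the variable $Z=\sup_{g\in\mathcal B}|(\hat\lambda-\lambda)(\xi g)|$ satisfies $\mathbb EZ^q=O((r/m)^{q/2})\,\lambda(|\xi|^q)$.*

*Proof.* Let $h_l(i)=\langle z_i,z_l\rangle$. Every $g\in E$ equals $\sum_l\lambda_lg(l)h_l$. Hölder's inequality therefore gives
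$$Z^q\le\sum_l\lambda_l\,|(\hat\lambda-\lambda)(\xi h_l)|^q.$$
We have $|h_l|\le r$ and $\lambda(h_l^2)=r$. Put $a_l=\lambda(|\xi|^qh_l^2)$. Since $q>2$, Jensen's inequality gives $\lambda(\xi^2h_l^2)^{q/2}\le r^{q/2-1}a_l$. Also $\lambda(|\xi h_l|^q)\le r^{q-2}a_l$ and $\sum_l\lambda_la_l=r\lambda(|\xi|^q)$. By Fact 4(iii),
$$\mathbb EZ^q=O\big((r/m)^{q/2}+(r/m)^{q-1}\big)\,\lambda(|\xi|^q).$$
The first term dominates because $m\ge r$. ∎

*Proof of Theorem 4.* Let $\Psi_j$ be the maximum of $\Psi(f_j,\rho)$ over $\rho=\varepsilon,2\varepsilon,4\varepsilon,\dots$, stopping at the first value above $H$. There are $O(b)$ such values. For $p>1$, let $Z_j$ be the variable of Lemma 4 for $\xi=\xi_{f_j}$, and note that $|\xi_{f_j}|^q=p^q|f_j|^p$.

By the two lemmas and Markov's inequality, each of the following holds with probability at least $7/8$, the last being needed only for $p>1$:
$$\mathbb E_j\hat\lambda(|f_j|^p)=O(1),\qquad\Psi(0,1)\le\tfrac12,\qquad(\mathbb E_j\Psi_j^b)^{1/b}=O(\delta),\qquad(\mathbb E_jZ_j^q)^{1/q}=O(\delta).$$
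Assume they all hold. The first two give (a).

Let $g_1,\dots,g_d$ satisfy the hypotheses of (b), and define $G\ge 0$ by $G^p=\mathbb E_j\lambda(|g_j|^p)$. By (a),
$$G^p\le2\,\mathbb E_j\hat\lambda(|g_j|^p)\le4\,\mathbb E_j\hat\lambda(|f_j+g_j|^p+|f_j|^p)=O(1).$$
Put $a_j=\varepsilon+\lambda(|g_j|^p)$ and $\phi_j=\phi_{f_j,g_j}$. Then $|(\hat\lambda-\lambda)(\phi_j)|\le2\Psi_ja_j$. Hölder's inequality gives
$$\mathbb E_j|(\hat\lambda-\lambda)(\phi_j)|\le O(\delta)\,(\max_ja_j)^{1/b}\,(\mathbb E_ja_j)^{1-1/b}=O(\delta)(\varepsilon+G^p),\tag{8}$$
because $\max_ja_j/\mathbb E_ja_j\le1+H/\varepsilon$ is moderate.

*Case 1: $p\le1$.* There is no linear term, and $\delta\le\varepsilon$. So (8) proves (b).

*Case 2: $p>1$.* Here $\delta\le\sqrt\varepsilon$. By Hölder's inequality,
$$\mathbb E_j|(\hat\lambda-\lambda)(\xi_{f_j}g_j)|=O(\delta G).\tag{9}$$
Since $\lambda(\xi_{f_j}g_j)\ge0$, it follows that $\mathbb E_j\hat\lambda(\phi_j)=O(\varepsilon+\delta G)$.

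Taylor's formula gives $\phi_j\ge\frac{p(p-1)}2g_j^2(|f_j|+|g_j|)^{p-2}$, with the right side read as $0$ where $g_j=0$. Hölder's inequality on $\hat\lambda\times\nu$ then yields
$$\mathbb E_j\hat\lambda(|g_j|^p)\le O(1)\,\big(\mathbb E_j\hat\lambda(\phi_j)\big)^{p/2}\,\big(\mathbb E_j\hat\lambda((|f_j|+|g_j|)^p)\big)^{1-p/2}.$$
The left side is at least $G^p/2$, and the last factor is $O(1)$. Thus $G^2=O(\varepsilon+\delta G)$, and so $G=O(\sqrt\varepsilon)$. Both (8) and (9) are now $O(\varepsilon)$, which proves (b). ∎

### 3.5 Finishing the Proof

*Proof of Theorem 1.* If $\mathrm{rank}(A)\le k$, we factor $A$ by Gaussian elimination. Otherwise $\mathrm{OPT}\ge n^{-O(k)}$, a bound also used in [BBB+19]. Indeed, some $(k+1)\times(k+1)$ submatrix has determinant of magnitude at least $1$. Its least singular value is then at least $n^{-O(k)}$, and it is a lower bound on $\|A-L\|_F\le\|A-L\|_p$ whenever $\mathrm{rank}(L)\le k$.

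Start from $B_0=0$, which has cost $\mathrm{poly}(n)$. Apply Theorem 3 repeatedly, with $\varepsilon$ reduced by a constant factor, so that
$$\mathrm{cost}(B_{s+1})\le\mathrm{OPT}+\tfrac\varepsilon4\,\mathrm{cost}(B_s).$$
Then $\mathrm{cost}(B_s)\le\mathrm{OPT}/(1-\varepsilon/4)+(\varepsilon/4)^s\mathrm{cost}(B_0)$. This is at most $(1+\varepsilon)\mathrm{OPT}$ after $s=O(k\log n)$ rounds. The inequality $xy\le x^2+y^2$ puts the running time in the stated additive form.

For the randomized version, try only $O(\log n)$ random seeds in each round. By Lemma 2, with probability $0.99$ every round sees a good seed. ∎

**Numerical issues.** For rational $p$, the deterministic bound also holds on a Turing machine. The only exact requirements are that $P$ and $Q$ span the right spaces and that $D$ is admissible. Rational linear algebra meets both. Fact 2, the scaling and (4) tolerate constant relative errors in the powers they use. Steps 3–5 tolerate errors $2^{-O(b)}$ in labels and costs. Between rounds, we orthogonalize the left factor and round both factors to $O(k\log n+b)$ bits. By (2) and the lower bound on $\mathrm{OPT}$, this changes the cost by $O(\varepsilon)\,\mathrm{cost}(B_s)$, which the recurrence absorbs.

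## 4 Hardness

In this section $p\in(0,1]$ is rational, and the notation of Section 3 is no longer in force. Subsection 4.1 shows that an entry of the input may be replaced by a distribution. Subsection 4.2 arranges a formula in an $m\times k$ array. Subsection 4.3 gives the reduction.

We use one net bound twice. For $n\times d$ matrices of rank at most $k$ with entries bounded by $(nd)^{O(1)}$, there is a net of entrywise accuracy $(nd)^{-O(1)}$ and size $\exp(O(k(n+d)\log(nd)))$. It is obtained by rounding the factors of the singular value decomposition.

### 4.1 Mixed Instances

A *mixed instance* is an array of efficiently samplable distributions on $[-3,3]$. The *loss* of a number $v$ at a position is $\mathbb E|a-v|^p$, where $a$ is drawn from the distribution there. The *value* of a matrix is its average loss.

Rows and columns can be given integer weights by repeating them. The minimum value at rank at most $k$ then equals the weighted minimum for the original array. For one inequality, repeat the rows and columns of a solution. For the other, keep one random copy of each row and each column.

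**Lemma 5.** *Given an $n_0\times d_0$ mixed instance, one can compute in randomized time $\mathrm{poly}(n_0d_0k/\varepsilon)$ an instance of Definition 1 and a scale factor. With probability $0.99$, the scaled optimum of this instance is within $O(\varepsilon)$ of the minimum value of the mixed instance.*

*Proof.* Repeat all rows equally often, and likewise all columns, to obtain an $n\times n$ array. Draw its entries independently. In both the mixed and the sampled instance, the zero matrix has average loss at most $3$. So optimal solutions of both have entries bounded by $n^{O(1)}$.

For a fixed solution, (1) shows that each sampled loss ranges over an interval of length at most $6$. Apply Hoeffding's inequality and a union bound over a net of accuracy $n^{-1/p}$. The two average losses then differ by $O(\sqrt{k\log n/n})$ for all bounded solutions at once. Choose $n$ polynomially large so that this is at most $\varepsilon$. Finally, round the entries to multiples of $1/\lceil n^{1/p}\rceil$ and scale them to integers. ∎

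For $p<1$, let $\zeta\in(-1,1)$ have density proportional to $(1-\zeta^2)^{-(1+p)/2}$. For $p=1$, let $\zeta$ be a uniform sign. Put $\omega=\mathbb E|\zeta|^p$ and $\chi(v)=-\mathbb E[\zeta|v-\zeta|^p]$. The following identities are classical in potential theory [PS31].

**Lemma 6.** *For $|v|\le1$ we have $\mathbb E|v-\zeta|^p=\omega$ and $\chi(v)=p\omega v$. For all $v,v'$ we have $|\chi(v)|\le1$ and $|\chi(v)-\chi(v')|\le|v-v'|^p$.*

*Proof.* The last two bounds follow from (1) and $\mathbb E\zeta=0$. The identities are immediate for $p=1$.

Let $p<1$ and $f(v)=\mathbb E|v-\zeta|^p$. For $|v|<1$, the derivative $f'(v)$ is proportional to
$$\int_{-1}^1\mathrm{sgn}(a-v)\,|a-v|^{p-1}(1-a^2)^{-(1+p)/2}\,da.$$
Substitute $a=(v+u)/(1+vu)$. The powers of $1+vu$ cancel and leave an odd integrand in $u\in(-1,1)$. So $f'=0$ and $f=\omega$ on $[-1,1]$. On the same interval $\chi'(v)=pf(v)-vf'(v)=p\omega$, and $\chi(0)=0$. ∎

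This gives two kinds of entries.

- An *interval entry* for $I=[c-\rho,c+\rho]\subseteq[-3,3]$ has the distribution of $c+\rho\zeta$. We allow $\rho=0$. Its loss is constant on $I$ and increases away from $I$. Outside $I$ and within distance $1$ of it, the slope has magnitude at least $p\,7^{p-1}$. Hence the loss at $v$ exceeds its minimum by at least $\frac p7\min(\mathrm{dist}(v,I),1)$. We call this excess the *penalty*.

- A *tilted entry* with sign $S$ has density $1+S\zeta$ with respect to the law of $\zeta$. Its loss is that of the interval entry for $[-1,1]$, minus $S\chi(v)$.

### 4.2 Layered Formulas

We start from Dinur's quasi-linear PCP theorem [Din07], combined with the standard reduction to bounded occurrence [PY91].

**Fact 5.** *There are constants $C_0,\gamma>0$ and a polynomial time reduction that maps a 3-CNF formula with $s$ clauses to one with $O(s\log^{C_0}s)$ clauses. In the output, each clause has at most three literals and each variable occurs at most three times. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates a $\gamma$ fraction of the output clauses.*

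A *layered formula* has $m$ nodes, $h$ perfect matchings $M_1,\dots,M_h$ on these nodes, and $k$ layers. Layer $c$ has a type $\tau(c)\in[h]$, and one Boolean variable $(c,e)$ for each pair $e\in M_{\tau(c)}$. Both nodes of $e$ *see* this variable. Thus each node sees exactly one variable in each layer. Each clause belongs to a node and has at most three literals, on distinct variables seen by that node.

**Lemma 7.** *Let $k\ge3$, let $m$ be a large power of two, and let $N=\lfloor km/(48\log_2^2m)\rfloor$. Consider an output of Fact 5 with between $N/2$ and $N$ clauses. In randomized polynomial time, with success probability $1-o(1)$, it can be converted to a layered formula with $h\le\log_2m$ in which each variable occurs $O(1)$ times. Satisfiability is preserved. In the unsatisfiable case, every assignment violates $\Omega(N)$ clauses.*

*Proof.* We place the source variables and clauses at nodes. For each occurrence of a variable in a clause, we choose a nonempty path of matching edges between their nodes. We need each edge of $M_\tau$ to carry at most as many paths as there are layers of type $\tau$.

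*Case 1: $k<12\log_2^2m$.* The incidence graph has at most $4N\le m$ vertices, so we place them at distinct nodes. It is bipartite with degree at most three, so it splits into three matchings. Extend these to perfect matchings and give each type at least one layer. Every path is a single edge.

*Case 2: $k\ge12\log_2^2m$.* Let $h=\log_2m$. Identify the nodes with $\{0,1\}^h$, and let $M_\tau$ flip bit $\tau$. Give each type at least $k/(2h)$ layers. Place the variables independently and uniformly among nodes with first bit $0$, and the clauses likewise among nodes with first bit $1$. As in [VB81], each path corrects the differing bits from left to right.

A path uses any given edge with probability $2/m$. Split the occurrences into three matchings of the incidence graph. Within one matching the paths are independent, and an edge has expected load at most $2N/m\le k/(24h^2)$. By the Chernoff bound, its load exceeds $k/(6h)$ with probability at most $2^{-k/(6h)}\le m^{-2}$. A union bound shows that, with probability $1-o(1)$, every total load is at most $k/(2h)$.

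In both cases, each path can now reserve its own variable on each of its edges. Using two clauses per equality, require consecutive variables of a path to be equal. Also require equality among the first variables of the paths that leave one source variable. Impose each source clause on the last variables of its paths.

Satisfying assignments extend in the obvious way. Conversely, given any assignment, read each source variable from the start of one of its paths. If a source clause is violated, then either its copy is violated, or an equality belonging to one of its variables is. Each violated new clause is charged at most three times. ∎

Finally, we negate each variable of the layered formula independently with probability $1/2$. A satisfying assignment fixed before this step becomes a uniformly random assignment after it.

### 4.3 Hardness for $0<p\le1$

Assume $3\le k\le m^{1/24}$, and encode truth values as $\pm1$.

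**Reduction.** Let $t=1/(C_1\sqrt{k\log m})$ for a large constant $C_1$. The mixed instance has the following rows and columns.

- There is a row for each node $i\in[m]$ and an *anchor row* for each layer $c\in[k]$.
- For each type $\tau$ there is a set $J_\tau$ of $m^3$ *test columns*.
- There is an *anchor column* for each $\beta\in\{-1,0,1\}^k$ with $w(\beta)\in\{1,2,3\}$ nonzero coordinates.

A clause at a node is represented by the vector $\beta$ of the signs of its literals. For $j\in J_\tau$ and $e\in M_\tau$, draw independent uniform signs $G_{ej}$, and put $S_{ij}=G_{ej}$ for both nodes $i\in e$. The entries are as follows.

| | test column $j\in J_\tau$ | anchor column $\beta$ |
|---|---|---|
| node $i$ | tilted, with sign $S_{ij}$ | interval $[2-w(\beta),w(\beta)]$ if $\beta$ is a clause at $i$, otherwise $[-w(\beta),w(\beta)]$ |
| anchor row $c$ | interval $[-t,t]$ if $\tau(c)=\tau$, otherwise $\{0\}$ | interval $\{\beta_c\}$ |

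Weight the rows and columns so that the four blocks have equal mass. Let $\mathrm{val}(L)$ be the sum of the four block averages of the loss, which is four times the value. Then
$$\mathrm{val}(L)=V_0+\mathrm{pen}(L)-\operatorname*{avg}_{i,j}S_{ij}\chi(L_{ij}).\tag{10}$$
Here $V_0\le12$ is a known number, and $\mathrm{pen}(L)\ge0$ is the sum of the four average penalties.

Let $\delta=C_2\sqrt{k\log m/m}$ for a large constant $C_2$.

**Lemma 8.** *With probability $1-o(1)$, the signs satisfy the following.*

(a) *For every $\tau$ and $z\in[-1,1]^{M_\tau}$, $\ \operatorname*{avg}_{j\in J_\tau}|\sum_eG_{ej}z_e|=\sqrt{2/\pi}\,|z|\pm O(1)$.*

(b) *Let $L,L'$ be any matrices on the node–test block with rank at most $k$ and entries bounded by $m^{O(1)}$. Then $E_{ij}=\chi(L_{ij})-L'_{ij}$ satisfies*
$$\Big|\operatorname*{avg}_{i,j}S_{ij}E_{ij}\Big|\le\delta\Big(\big(\operatorname*{avg}_{i,j}E_{ij}^2\big)^{1/2}+\tfrac1m\Big).$$

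*Proof.* (a) Fix $\tau$. By symmetrization and contraction, the largest deviation of the average from its mean has expectation $O(m^{-3})\sum_e\mathbb E|\sum_jG_{ej}|=O(m^{-1/2})$. Apply Markov's inequality, a union bound over $\tau$, and Fact 4(iv).

(b) Let $d_0=hm^3$ be the number of test columns. For fixed $E$, the average is subgaussian with variance proxy at most $2\operatorname{avg}E_{ij}^2/(md_0)$. Take a union bound over a net of pairs $(L,L')$ of size $\exp(O(kd_0\log m))$. By Lemma 6, the net can be chosen to approximate $E$ entrywise within $m^{-2}$. ∎

Call vectors $x_i,y_j\in[-1,1]^k$ *legal* if each $y_j$ with $j\in J_\tau$ is supported on layers of type $\tau$. For $e=\{i,i'\}\in M_{\tau(c)}$, put $z_{ce}=(x_{ic}+x_{i'c})/2$. For legal vectors,
$$\operatorname*{avg}_{i,j}S_{ij}\langle x_i,y_j\rangle=\frac2{mh}\sum_c\operatorname*{avg}_{j\in J_{\tau(c)}}y_{jc}\sum_eG_{ej}z_{ce}.$$
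The best choice on the allowed coordinates is $y_{jc}=\mathrm{sgn}(\sum_eG_{ej}z_{ce})$. By Lemma 8(a),
$$\max_{y\text{ legal}}\ p\omega t\operatorname*{avg}_{i,j}S_{ij}\langle x_i,y_j\rangle=g^*\Big(\operatorname*{avg}_c\frac{|z_c|}{\sqrt{m/2}}\pm O(m^{-1/2})\Big),\tag{11}$$
where
$$g^*=\frac{2p\omega tk}{h\sqrt{\pi m}}=\Omega\Big(\frac{\sqrt{k/m}}{\log^{3/2}m}\Big).$$

**Completeness.**

**Lemma 9.** *If the formula is satisfiable, then with probability $1-o(1)$ some $L$ of rank at most $k$ has $\mathrm{val}(L)\le V_0-g^*(1-O(m^{-1/2}))$.*

*Proof.* Let $z$ be the satisfying assignment after the random negations. Let $x_i\in\{\pm1\}^k$ list the values seen by node $i$, and choose the best $y_j$ as above. Define $L$ by inner products, with row vectors $x_i$ and $\mathbf e_c$ (the $c$-th unit vector), and column vectors $ty_j$ and $\beta$. The three blocks that involve anchors have no penalty.

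Fix $G$, $i$ and $j$. The vectors $z_c$ are independent and uniform, so the terms $x_{ic}y_{jc}\in[-1,1]$ are independent over $c$. By symmetry among the $m/2$ pairs, each has mean of magnitude at most $\frac2m\mathbb E|\sum_eG_{ej}z_{ce}|\le\sqrt{2/m}$. By Hoeffding's inequality, with probability $1-o(1)$ all $i,j$ satisfy
$$|\langle x_i,y_j\rangle|\le k\sqrt{2/m}+O(\sqrt{k\log m})\le1/t.$$
Then $\mathrm{pen}(L)=0$ and $\chi(L_{ij})=p\omega L_{ij}$. Since $|z_c|=\sqrt{m/2}$, the claim follows from (10) and (11). ∎

**Soundness.**

**Lemma 10.** *If the formula is unsatisfiable and the conclusions of Lemmas 7 and 8 hold, then every $L$ of rank at most $k$ has $\mathrm{val}(L)\ge V_0-g^*(1-\Omega(\log^{-2}m))$.*

*Proof.* We may assume $\mathrm{val}(L)\le V_0$, so the entries of $L$ are bounded by $m^{O(1)}$. Lemma 8(b) with $L'=0$, together with $|\chi|\le1$ and (10), gives $\mathrm{pen}(L)\le2\delta$. Put $\eta=\sqrt\delta$. Since $k\le m^{1/24}$,
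$$k^5\eta=O(m^{20/96-23/96}\log m)=m^{-\Omega(1)}.\tag{12}$$

We first extract legal vectors from $L$. Call a node *good* if all its entries in anchor columns are within $\eta$ of their intervals. Call a test column *good* if the same holds for its entries in anchor rows. There are $O(k^3)$ anchor columns, so the penalty bound has three consequences.

- All but an $O(k^3\eta)$ fraction of the nodes and of the test columns are good.
- All but an $O(\eta)$ fraction of the node–test entries satisfy $|L_{ij}|\le1+\eta$.
- Every anchor–anchor entry satisfies $L_{c\beta}=\beta_c\pm O(k^4\delta)$.

Let $H$ be the $k\times k$ submatrix of $L$ on the anchor rows and the columns $\mathbf e_1,\dots,\mathbf e_k$. Then $\|H-I\|_{\infty\to\infty}=O(k^5\delta)=O(\eta)$. So $H$ is invertible and $\|H^{-1}-I\|_{\infty\to\infty}=O(\eta)$. Because $L$ has rank at most $k$, every entry satisfies
$$L_{aa'}=(L_{a,\mathbf e_c})_c^\top\,H^{-1}\,(L_{c,a'})_c.$$

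For a good node $i$, let $x_i$ be the point of $[-1,1]^k$ nearest to $(L_{i,\mathbf e_c})_c$. For a good test column $j$, choose a legal $y_j$ such that $ty_j$ is within $\eta$ of $(L_{cj})_c$ in every coordinate. Set all other $x_i$ and $y_j$ to zero. For good $i$ and $j$ and all $\beta$, the last display gives
$$L_{ij}=t\langle x_i,y_j\rangle\pm O(k\eta),\qquad L_{i\beta}=\langle x_i,\beta\rangle\pm O(k\eta).\tag{13}$$

Let $E_{ij}=\chi(L_{ij})-p\omega t\langle x_i,y_j\rangle$. All these entries are $O(k)$. By (13) and Lemma 6, all but an $O(k^3\eta)$ fraction of them are $O(k\eta+\eta^p)$. So $\operatorname{avg}E_{ij}^2=m^{-\Omega(1)}$ by (12). We also have $\delta=O(g^*\log^2m)$. Hence Lemma 8(b), (10) and (11) imply
$$\mathrm{val}(L)\ge V_0-g^*\Big(\operatorname*{avg}_c\frac{|z_c|}{\sqrt{m/2}}+m^{-\Omega(1)}\Big).\tag{14}$$

It remains to bound the lengths $|z_c|$. Assign to each variable $(c,e)$ the sign of $z_{ce}$, breaking ties arbitrarily. Call the variable *weak* if $|z_{ce}|\le3/4$. If it is not weak, then at both nodes $i\in e$ the coordinate $x_{ic}$ has the assigned sign and magnitude above $1/2$.

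Suppose a violated clause $\beta$ at node $i$ has no weak variable. Then $x_i\ne0$, so $i$ is good. Moreover
$$\langle x_i,\beta\rangle<-w(\beta)/2\le2-w(\beta)-\tfrac12.$$
This contradicts (13) and $L_{i\beta}\ge2-w(\beta)-\eta$. So every violated clause contains a weak variable. By Lemma 7 there are $\Omega(N)$ weak variables, which is an $\Omega(\log^{-2}m)$ fraction of all $km/2$ variables.

If a fraction $\pi_c$ of layer $c$ is weak, then
$$\frac{|z_c|}{\sqrt{m/2}}\le\sqrt{1-\tfrac7{16}\pi_c}\le1-\tfrac7{32}\pi_c.$$
Substituting this into (14) proves the lemma. ∎

*Proof of Theorem 2.* Lemmas 9 and 10 give a gap of $\Omega(\sqrt{k/m}/\log^{7/2}m)$ between optimal values that are $O(1)$. Suppose $\varepsilon\le\sqrt{k/m}/\log_2^4m$ and $m$ is large. By Lemma 5, a $(1+\varepsilon)$-approximation for a matrix of size $\mathrm{poly}(m/\varepsilon)$ then decides satisfiability with bounded error.

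For $\varepsilon$ a small power of $1/2$, let $k$ be the prescribed rank. Let $m$ be the largest power of two with $m\log_2^8m\le k/\varepsilon^2$, and let $N$ be as in Lemma 7. For all small enough $\varepsilon$, we have $3\le k\le m^{1/24}$ and
$$k^2/\varepsilon^2=\Theta(N\log^{10}N),\qquad\log(k/\varepsilon)=\Theta(\log N).$$
Halving $\varepsilon$ multiplies $N$ by $O(1)$.

Given a 3-CNF formula with $s$ clauses, apply Fact 5. Choose the largest such $\varepsilon$ for which $N$ is at least the number of output clauses. Take disjoint copies of the output to reach between $N/2$ and $N$ clauses. Then $N=O(s\log^{C_0}s)$, and the resulting matrix has size $\mathrm{poly}(1/\varepsilon)$.

An algorithm with the running time in Theorem 2, for $C>C_0+10$, would therefore decide the formula in time $2^{o(s)}$. By the sparsification lemma [IPZ01], this contradicts randomized ETH. ∎
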